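# The price of the bottleneck: embedding dimension, intrinsic dimension and entropy in low-regularized AutoencODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

AutoencODEs are continuous-time Autoencoders whose training is a mean-field optimal control problem with a Tikhonov parameter $\lambda$. We determine what this problem detects about the data as $\lambda\to0$. Let the data lie on a compact $m$-dimensional manifold of large codimension, and let the bottleneck have width $k$. For mollified Leaky ReLU activations, the optimal value has order $\lambda$ if the manifold embeds smoothly in $\mathbb R^k$, and order $\lambda\log^2(1/\lambda)$ otherwise. For the Leaky ReLU and $k\le m/2$, the coefficient of $\lambda\log^2(1/\lambda)$ is $(m-k)^2/k$, up to factors that depend only on the time horizons. For $k=1$ we find the sharp cost of decoding: on manifolds with a single chart, accuracy $\varepsilon$ costs $(2m-2+o(1))\log(1/\varepsilon)$, and a general topology adds at most one to the coefficient. As a consequence, for $m\geq 3$ the intrinsic dimension can be read off the weights of any near-minimizer, using polynomially many samples and no convexity assumption. One of the tools is a dimension-free inequality for the evolution of the entropy across the layers.

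## 1 Introduction

Residual networks can be viewed as discretizations of control systems, known as NeurODEs [7, 10], and their training on a data distribution as a mean-field optimal control problem [5]. Cipriani, Fornasier and Scagliotti [8] extended this description to Autoencoders by switching components of the state off and on. For the reconstruction task, training their *AutoencODE* $\Psi^\theta$ with latent dimension $k$ on a distribution $\mu$ amounts to solving

$$
V_k(\lambda):=\inf_{\theta\in L^2}J_\lambda(\theta),\qquad J_\lambda(\theta):=\mathcal R(\theta)+\lambda\|\theta\|_{L^2}^2,\qquad \mathcal R(\theta):=\int|\Psi^\theta(x)-x|^2\,d\mu(x). \tag{1.1}
$$

For large $\lambda$ the functional is convex on its relevant sublevel set, but the reconstruction is poor. For small $\lambda$, the analysis of minimizers in [8] is local and assumes strong convexity.

The experiments in [8, Section 5] raise three questions about the second regime. Can an AutoencODE detect the intrinsic dimension of the data? Why does the decoder need larger weights than the encoder? What governs the entropy across the layers?

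Topology gives a qualitative picture. Exact reconstruction of a manifold requires an embedding in the latent space [3, 19], while the mean squared error can be made arbitrarily small without one [18]. These results do not say what the accuracy costs, which is what decides (1.1).

**From latent dimension to control cost.** Let $\mu$ be distributed on a compact manifold $M$ of dimension $m$. We prove the following results, under assumptions stated in Section 2.

* For smooth activations there are exactly two regimes (Theorem 3.2):
$$
V_k(\lambda)\asymp\begin{cases}\lambda&\text{if } M \text{ embeds smoothly in }\mathbb R^k,\\ \lambda\log^2(1/\lambda)&\text{otherwise.}\end{cases}
$$
Thus the transition occurs at the embedding dimension, which can be as large as $2m$.

* For every compactly supported distribution, the information carried in excess of the capacity of the bottleneck is at most $\sqrt k$ times the $L^1$-norm of the weights, up to an explicit additive constant (Theorem 3.4). On manifolds with $m\ge2k$ this is optimal up to an absolute factor (Theorem 3.6).

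* For the Leaky ReLU and $k=1$, the least $L^1$-norm of a decoder achieving accuracy $\varepsilon$ is asymptotic to $2(m-1)\log(1/\varepsilon)$ if $M$ has a single chart. In general the coefficient lies in $[2m-2,2m-1]$ (Theorem 3.8). For the encoder, the coefficient $3$ suffices in every dimension. Hence, for large $m$, near-minimizers put almost all their energy in the decoder, and for $m\ge3$ this energy determines $m$ exactly (Corollary 3.9).

The paper is organized as follows. Section 2 presents the model and the elementary maps used in the constructions. Section 3 contains the mean-field analysis and its finite-particle counterpart. Section 4 compares the results with earlier work and states their limits. Two technical proofs are in the Appendix.

### Information-theoretic preliminaries

Let $G$ be a standard Gaussian vector in $\mathbb R^d$, independent of all other variables, and let $\mathrm{Ent}$ denote differential entropy. The entropy of a bounded random vector $X$ at resolution $e^{-s}$ is

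$$
H(X,s):=\mathrm{Ent}(e^sX+G)-\mathrm{Ent}(G),
$$

that is, the mutual information between $X$ and $e^sX+G$. We use the following variant of the I-MMSE identity of Guo, Shamai and Verdú [15], proved in the Appendix.

**Lemma 1.1.** *Let $U_t$ be uniformly bounded random vectors with absolutely continuous paths and $|\dot U_t|\le g(t)$, where $g\in L^1$ is deterministic. Put $Y_t=U_t+G$ and $\Delta_t=U_t-\mathbb E[U_t|Y_t]$. Then $\mathrm{Ent}(Y_t)$ is absolutely continuous, and*
$$
\tfrac{d}{dt}\mathrm{Ent}(Y_t)=\mathbb E\langle\dot U_t,\Delta_t\rangle\quad\text{for a.e. }t.
$$

In particular, $\partial_sH(X,s)=\mathbb E|\Delta|^2\ge0$ is the least mean squared error in estimating $U=e^sX$ from $Y=U+G$. If $P$ is an orthogonal projection of rank $k$, then

$$
\partial_sH(PX,s)\le k,\qquad H(PX,s)\le H(X,s),\qquad H(X,0)\le\tfrac12\mathrm{Var}\,X, \tag{1.2}
$$

where $\mathrm{Var}\,X=\mathbb E|X-\mathbb EX|^2$. These follow, respectively, from using the estimator $PY$, from the data-processing inequality, and from the fact that Gaussians maximize entropy.

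## 2 Dynamical Model of AutoencODEs

### 2.1 Notation and basic facts

The control is $\theta=(W,b)\in\mathbb R^{d\times d}\times\mathbb R^d$, with $|\theta|^2=|W|^2+|b|^2$ and $|W|$ the Frobenius norm. Let $1\le k<d$, and let $P$ be the projection onto the first $k$ coordinates. We split $[0,T]$ into consecutive intervals $I_E,I_B,I_D$ of lengths $T_E>0$, $T_B\ge0$, $T_D>0$, corresponding to the encoder, the bottleneck and the decoder. The dynamics is

$$
\dot x=\sigma(Wx+b)\ \text{ on } I_E\cup I_D,\qquad \dot x=P\sigma(WPx+b)\ \text{ on } I_B, \tag{2.1}
$$

and at time $T_E$ the state $x$ is replaced by $Px$. The resulting input-output map is $\Psi^\theta$. This is the three-block AutoencODE of [8, Section 5], in the overwritten form of [8, Remark 4.3].

**Assumption 1.** The activation $\sigma$ is the convolution of $u\mapsto\alpha u+(1-\alpha)u_+$, where $0<\alpha<1$, with an even probability measure $\kappa$ supported in $[-1,1]$. We consider two cases:

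* **(R)** $\kappa=\delta_0$, so that $\sigma$ is the Leaky ReLU;
* **(S)** $\kappa$ has a bounded density, so that $\sigma'$ is Lipschitz and $\sigma(0)>0$.

In both cases $\sigma$ is an increasing $1$-Lipschitz bijection of $\mathbb R$, and $\sigma(u)=u$ for $u\ge1$. A zero row of $W$ with bias $\sigma^{-1}(0)$ keeps a component at rest. In all our constructions the state rests during $I_B$.

**Assumption 2.** $M\subset\mathbb R^d$ is a compact smooth submanifold of dimension $m\ge1$, possibly with boundary, and $d\ge4m+2$. The probability measure $\mu$ has a density with respect to the volume of $M$, bounded above and below by positive constants.

The condition on $d$ is used only for upper bounds. It holds amply for the values $d=784$, $m\approx13$ discussed in [8] for MNIST.

Constants $c,C>0$ may depend on $\mu$, on $\sigma$ and on the architecture, but never on $\theta,\lambda,\varepsilon$. The parameters $\lambda$ and $\varepsilon$ are understood to be small. By Gronwall's Lemma (see [8, Appendix]), $\mathcal R$ is continuous on $L^2$ and

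$$
|\Psi^\theta(x)|\le C(1+|x|)e^{C\|\theta\|_{L^2}},\qquad \mathrm{Lip}(\Psi^\theta)\le e^{C\|\theta\|_{L^2}}. \tag{2.2}
$$

The same bounds hold for the flow of each phase and for its inverse.

We call $\|\theta\|_{L^1}$ the *length* of a control. In case (R) the field is positively homogeneous in $\theta$. Therefore a control of length $L$ can be reparametrized on an interval of any duration $\tau$, with the same end-point map and with

$$
\|\theta\|_{L^2}^2=L^2/\tau. \tag{2.3}
$$

### 2.2 Elementary maps

Our constructions depend on a large integer $n$. A map, defined on a set that is bounded uniformly in $n$, is called *cheap* if for every $\tau>0$ and all large $n$ it coincides with the time-$\tau$ flow of $\dot x=\sigma(Wx+b)$ for a control with $\|\theta\|_{L^2}\le C_\tau$. A composition of a bounded number of cheap maps is cheap.

A *shear* is a map $x_i\mapsto x_i+f(x)$ that fixes the other components, where $f$ does not depend on $x_i$. A *ridge sum of weight at most $K$* is a finite sum
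$$
f(x)=\sum_lc_l(\omega_l\cdot x-\beta_l)_+,\qquad |\omega_l|=1,\quad|\beta_l|\le C,\quad\sum_l|c_l|\le K .
$$
Its *kinks* are the hyperplanes $\omega_l\cdot x=\beta_l$. When it is used in a shear of $x_i$, all the $\omega_l$ are orthogonal to $e_i$.

**Proposition 2.1.** *Under Assumption 1, the following holds on uniformly bounded sets.*

1. *Bounded translations, linear shears with bounded coefficients, and fixed elements of $SL(d,\mathbb R)$ are cheap.*
2. *Let $K\ge1$. If its image is uniformly bounded, the multiplication of $j$ components by $K^{\pm1}$ can be realized in any time $\tau$ with $\|\theta\|_{L^2}\le C_\tau(1+\log K)$. In case (R) it can be realized with length at most $\sqrt j\log K+C$.*
3. *The shear by a fixed smooth function is cheap.*
4. *In case (R), the shear by a ridge sum of bounded weight is cheap.*
5. *Let $f$ be a ridge sum of weight at most $K$, where $K\to\infty$ with $n$. There is a function $\tilde f$ with $|\tilde f-f|\le1$, equal to $f$ at distance at least $1/K$ from the kinks, such that the shear by $K^{-2}\tilde f$ is cheap.*

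*Proof.* See the Appendix. $\square$

Thus a function of large weight $K$ can be written at a small scale and then magnified, at a total cost of order $\log K$. We apply this to the staircase

$$
Q_{n,\eta}(u):=\frac{2n}{\eta}\sum_{l=1}^{n-1}\Big[\Big(u-\frac ln+\frac\eta{2n}\Big)_+-\Big(u-\frac ln\Big)_+\Big],\qquad 0<\eta<\tfrac12. \tag{2.4}
$$

It takes values in $[0,n-1]$ and has weight at most $4n^2/\eta$. If $u\in[0,1)$ and $\mathrm{dist}(nu,\mathbb Z)\ge\eta$, then $Q_{n,\eta}(u)=\lfloor nu\rfloor$, and $u$ has distance at least $\eta/(2n)$ from the kinks.

**Remark 2.1.** Under Assumption 2, two reductions are cheap.

First, by Whitney's projection argument [16, Chapter 1], after a rotation the first $2m+1$ coordinates $p$ embed $M$. On $M$ the other coordinates are smooth functions of $p$, so shears set them to zero. The decoder ends by inverting these fixed smooth maps, which changes the errors by at most a constant factor. We may therefore assume $M\subset\mathbb R^{2m+1}\times\{0\}$, and use the remaining coordinates, at least $2m+1$ in number, as *registers* initialized to zero.

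Second, by applying a signed permutation before the bottleneck and its inverse afterwards, we may choose which $k$ coordinates are retained.

## 3 Mean-field Analysis

### 3.1 The critical latent dimension

We first show that any distribution passes through any bottleneck at a logarithmic cost.

**Proposition 3.1.** *Under Assumption 1, for every compactly supported $\mu$ and every $1\le k<d$ we have $V_k(\lambda)\le C\lambda\log^2(1/\lambda)$.*

*Proof.* Put $r=d-k$, and let $\eta\in(0,1/2)$ be chosen later. After a fixed translation and dilation, $\operatorname{supp}\mu\subset[0,1/4]^d$. By averaging over further translations in $[0,1/n]^d$, we may assume that $\operatorname{supp}\mu\subset[0,1/2]^d$ and that
$$
\mathcal B:=\{x:\mathrm{dist}(nx_{k+j},\mathbb Z)<\eta\text{ for some }1\le j\le r\}
$$
satisfies $\mu(\mathcal B)\le2r\eta$. These normalizations are undone at the end.

*Encoder.* The function $f(x)=\sum_{j=1}^rn^{-j}Q_{n,\eta}(x_{k+j})$ takes values in $[0,1]$ and has weight at most $K=8n/\eta$. Divide $x_1$ by $n^rK^2$, add $K^{-2}\tilde f$, and multiply by $K^2$. This requires a control of norm $O(\log(n/\eta))$. The first component becomes $z=n^{-r}x_1+\tilde f(x)$, so $|z|\le3$. For $x\notin\mathcal B$,
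$$
z=n^{-r}x_1+\sum_{j=1}^ra_jn^{-j},\qquad a_j=\lfloor nx_{k+j}\rfloor .
$$

*Decoder.* For $a\in\{0,\dots,n-1\}^r$, the intervals $\sum_ja_jn^{-j}+[0,n^{-r}/2]$ are separated by gaps of length $n^{-r}/2$. Let $g_j$ equal $a_j/n$ on their $n^{-r}/8$-neighborhoods, and extend it linearly in between and by constants outside. It is a ridge sum of weight at most $8n^{2r}$.

By items 5 and 2 of Proposition 2.1, for $z$ in these intervals we can write $a_j/n$ into the component $k+j$, which vanishes after the bottleneck. A linear shear then subtracts $\sum_jn^{1-j}(a_j/n)$ from $z$, and multiplication by $n^r$ restores $x_1$. The components $2,\dots,k$ are unchanged. Hence the error is $O(1/n)$ outside $\mathcal B$.

The decoder has norm $O(\log n)$ uniformly in $\eta$. By (2.2), the error on $\mathcal B$ is at most $n^{C_0}$, with $C_0$ independent of $\eta$. The choice $\eta=n^{-2C_0-2}$ gives $\mathcal R\le Cn^{-2}$ and $\|\theta\|_{L^2}\le C\log n$. We conclude by taking $n=\lceil\lambda^{-1/2}\rceil$. $\square$

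**Theorem 3.2 (Dichotomy).** *Let Assumptions 1(S) and 2 hold, and let $1\le k<d$.*

1. *If $M$ embeds smoothly in $\mathbb R^k$, then $c\lambda\le V_k(\lambda)\le C\lambda$.*
2. *Otherwise, $c\lambda\log^2(1/\lambda)\le V_k(\lambda)\le C\lambda\log^2(1/\lambda)$.*

*Proof.* 1. We use Remark 2.1. If $k\ge2m+1$, it suffices to retain $p$. If $k\le2m$, let $\mathsf e:M\to\mathbb R^k$ be an embedding, and extend $\mathsf e$ and $\mathsf e^{-1}$ smoothly to the ambient spaces. The encoder writes $z=\mathsf e(p)$ into $k$ registers, which are retained. The decoder writes $\mathsf e^{-1}(z)$ into the first $2m+1$ components, and then subtracts $\mathsf e(p)$ from $z$. All these maps are cheap, so a single control achieves $\mathcal R=0$. Thus $V_k(\lambda)\le C\lambda$.

For $\theta=0$, the first component of $\Psi^\theta(x)-x$ equals $T\sigma(0)>0$. Hence $\mathcal R\ge c$ in a ball of $L^2$ around $0$, which gives $V_k(\lambda)\ge c\lambda$.

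2. The upper bound is Proposition 3.1. For the lower bound, note that the Jacobian of the field in (2.1) is bounded by $|W|$ and has Lipschitz constant at most $C|W|^2$. Gronwall's Lemma, applied to the linearized equation, gives
$$
1+\|D\Psi^\theta\|_\infty+\mathrm{Lip}(D\Psi^\theta)\le K:=Ce^{C\|\theta\|_{L^2}}.
$$

The restriction $\Psi^\theta|_M$ is not an embedding. Indeed, it factors through a $C^1$ map $M\to\mathbb R^k$, which would then be an embedding as well, and could be approximated by a smooth one.

Embeddings form an open set in the $C^1$ topology [16, Chapter 2]. So there is $\delta>0$, depending only on $M$, such that $f=(\Psi^\theta-\mathrm{Id})|_M$ satisfies $|f(x_0)|+|df(x_0)|\ge\delta$ at some point $x_0$.

In a chart from a fixed finite atlas, take an $m$-dimensional cube of side $r\le c$ with a vertex at $x_0$. By equivalence of norms on affine maps, the first-order Taylor polynomial of $f$ at $x_0$ has root mean square at least $c\delta r$ on this cube. The remainder is at most $CKr^2$. Choosing $r$ to be a small multiple of $1/K$, we get
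$$
\mathcal R(\theta)\ge cr^{m+2}\ge ce^{-C_1\|\theta\|_{L^2}}.
$$
If $\|\theta\|_{L^2}\le\log(1/\lambda)/(2C_1)$, then $J_\lambda(\theta)\ge c\sqrt\lambda$. Otherwise the Tikhonov term is at least $c\lambda\log^2(1/\lambda)$. $\square$

**Remark 3.1.** The disc, the $2$-sphere and the Klein bottle have the same intrinsic dimension, but their transitions occur at $k=2$, $3$ and $4$, respectively.

### 3.2 Entropy across layers

In this subsection $\sigma$ is any $1$-Lipschitz function and $\mu$ is any compactly supported probability measure. Let $X\sim\mu$, and let $X_t$ be the corresponding state at time $t$.

**Proposition 3.3.** *Let $t_0,t_1$ be two times, in either order, not separated by the projection. Let $L$ be the integral of $|W|$ between them. Then, for all $s\in\mathbb R$ and $r>0$,*
$$
H(X_{t_1},s)\le H(X_{t_0},s+r)+\frac{L^2}{4r}. \tag{3.1}
$$

*Proof.* Denote the field by $\mathcal F$. We only use that
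$$
|\mathcal F(t,x)-\mathcal F(t,y)|\le|A(t)(x-y)|,
$$
where $A=W$ or $A=WP$. This property is preserved by time reversal, so we may assume $t_0<t_1$. If $L=0$, then $X_{t_1}$ is a translate of $X_{t_0}$, and (3.1) follows from monotonicity in $s$. Otherwise set
$$
s(t)=s+r-\frac rL\int_{t_0}^t|W|,\qquad U_t=e^{s(t)}X_t,\qquad D_t=\mathbb E|\Delta_t|^2,
$$
with the notation of Lemma 1.1.

The vector $\Delta_t$ is orthogonal to every square-integrable function of $Y_t$. Therefore $\mathbb E\langle U_t,\Delta_t\rangle=D_t$, and
$$
\begin{aligned}
\mathbb E\big\langle e^{s(t)}\mathcal F(t,X_t),\Delta_t\big\rangle
&=\mathbb E\big\langle e^{s(t)}\big[\mathcal F(t,e^{-s(t)}U_t)-\mathcal F(t,e^{-s(t)}Y_t)\big],\Delta_t\big\rangle\\
&\le\big(\mathbb E|AG|^2\big)^{1/2}\sqrt{D_t}\le|W|\sqrt{D_t}.
\end{aligned}
$$
Lemma 1.1 now gives
$$
\frac d{dt}H(X_t,s(t))\le|W|\Big(\sqrt{D_t}-\frac rLD_t\Big)\le|W|\,\frac L{4r},
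$$
and we conclude by integration. $\square$

Estimate (3.1) is the Hopf–Lax form of the Hamilton–Jacobi inequality $|\partial_tH|\le|W|\sqrt{\partial_sH}$. In words, a layer changes the entropy by at most the norm of its weights times the square root of the dimension that the data have at the given resolution.

**Theorem 3.4 (Information bound).** *Let $v=\mathrm{Var}\,X$. If $\mathcal R(\theta)\le\varepsilon^2\le1$ and $s=\log(1/\varepsilon)$, then*
$$
H(X,s-1)-ks\le\sqrt k\,\|W\|_{L^1(0,T)}+\frac v2+\frac14, \tag{3.2}
$$
$$
H(X,s-1)-ks\le2\sqrt k\,\|W\|_{L^1(I_D)}+\frac{(\sqrt v+1)^2}2+\frac14. \tag{3.3}
$$

*Proof.* Put $\hat X=\Psi^\theta(X)$, and apply Lemma 1.1 to $U_t=e^{s-t}((1-t)\hat X+tX)$ for $t\in[0,1]$. Since $\dot U_t=-U_t+e^{s-t}(X-\hat X)$, the derivative of the entropy is at most $-D_t+\sqrt{D_t}\le1/4$. Hence
$$
H(X,s-1)\le H(\hat X,s)+\tfrac14 .
$$

Let $Z$ be the state just after the projection, and let $L_1,L_2$ be the integrals of $|W|$ before and after it. By (3.1) and (1.2), for all $r_1,r_2>0$,
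$$
H(\hat X,s)\le H(Z,s+r_2)+\frac{L_2^2}{4r_2}\le H(Z,-r_1)+k(s+r_1+r_2)+\frac{L_2^2}{4r_2},
$$
$$
H(Z,-r_1)\le H(X,0)+\frac{L_1^2}{4r_1}\le\frac v2+\frac{L_1^2}{4r_1}.
$$
Since $\inf_{r>0}\big(kr+L^2/(4r)\big)=\sqrt kL$, we obtain (3.2).

For (3.3), let $Z$ be the state at the beginning of $I_D$, and let $L_2=\|W\|_{L^1(I_D)}$. We now estimate $H(Z,-r_1)$ by running the decoder backwards:
$$
H(Z,-r_1)\le H(\hat X,0)+\frac{L_2^2}{4r_1}.
$$
It remains to observe that $\mathrm{Var}\,\hat X\le(\sqrt v+1)^2$. $\square$

**Remark 3.2.** No constant here depends on $d$. The proof applies as well to the gradually varying widths of [8, Section 2.2], since masking rows and columns does not increase $|W|$. The quantity $\liminf_{s\to\infty}H(X,s)/s$ is Rényi's lower information dimension of $\mu$ [14], so the theorem also covers fractal data.

### 3.3 Bottlenecks below the intrinsic dimension

From now on, put $\chi=0$ if $M$ embeds smoothly in $\mathbb R^m$, and $\chi=1$ otherwise.

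**Proposition 3.5.** *Let Assumptions 1(R) and 2 hold, let $k<m$, and put $q=\lceil m/k\rceil$. For every large even $n$ there is a control, vanishing on $I_B$, with $\mathcal R(\theta)\le Cn^{-2}$ and*
$$
\|\theta\|_{L^1(I_E)}\le3\sqrt k\log n+C,\qquad\|\theta\|_{L^1(I_D)}\le\big(2\sqrt k(q-1)+\chi\big)\log n+C .
$$

*Proof.* We use Remark 2.1, with registers $y\in\mathbb R^m$, $z\in\mathbb R^k$ and $u\in\mathbb R$. The bottleneck retains $z$.

*Charts.* Cover $M\subset\mathbb R^{2m+1}$ by finitely many closed cubes $\mathcal Q_j$ of a grid so fine that each $M_j=M\cap\mathcal Q_j$ lies in a coordinate neighborhood. The distribution functions of the marginals of $\mu$ are differentiable almost everywhere. Hence we can shift the grid so that the $\delta$-neighborhood of its hyperplanes has measure $O(\delta)$. If $\chi=0$, we use a single cube containing $M$ in its interior.

Choose smooth maps $\varphi_j:\mathbb R^{2m+1}\to\mathbb R^m$, each embedding a neighborhood of $M_j$ in $M$, such that the compact sets $\varphi_j(M_j)$ are disjoint and contained in $(0,1/2)^m$. By a partition of unity, there are smooth maps $\psi,\iota,\varphi$ with
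$$
\psi\circ\varphi_j=\mathrm{Id}\ \text{ on }M_j,\qquad\iota=j\ \text{ near }\varphi_j(M_j),\qquad\varphi(\cdot,j)=\varphi_j .
$$
None of these objects depends on $n$. Finally, split the components of $\mathbb R^m$ into $k$ groups, and label them $y_{h,l}$ with $1\le h\le k$ and $1\le l\le q_h\le q$.

*Encoder.* Let $\eta=n^{-2}$ and $F_h(y)=\sum_ln^{-l}Q_{n,\eta}(y_{h,l})$. This ridge sum takes values in $[0,1)$ and has weight at most $8n^3$. Let $g_j(p)$ be the $\ell^1$-distance from $p$ to $\mathcal Q_j$, which is a ridge sum of bounded weight. For each pair $(j,h)$, perform the shears
$$
y\mapsto y+\varphi_j(p),\qquad u\mapsto u+n^{-3}F_h(y)-g_j(p),\qquad z_h\mapsto z_h+u_+,
$$
and then undo the second and the first. All these maps are cheap. At the end, multiply $z$ by $n^3$, with length at most $3\sqrt k\log n+C$. The result is the uniformly bounded code
$$
z_h=\sum_j\big(F_h(\varphi_j(p))-n^3g_j(p)\big)_+ .
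$$

Call $p\in M_j$ *good* if its distance from the grid hyperplanes is at least $n^{-3}$, and each component of $n\varphi_j(p)$ has distance at least $\eta$ from $\mathbb Z$. The image of $\mu|_{M_j}$ under $\varphi_j$ has a bounded density, so the remaining points have measure $O(n^{-2})$. For a good point only the $j$-th term of the sum survives, and
$$
z_h=\sum_la_{h,l}n^{-l},\qquad a_{h,l}=\lfloor n\varphi_j(p)_{h,l}\rfloor\le\tfrac n2-1 .
$$

*Decoder.* Let $S(w)=\mathrm{dist}(nw,\mathbb Z)$ for $w\in[0,1]$, and $S=0$ elsewhere. This ridge sum has weight at most $4n^2$. By linear shears, move $z_h$ into $y_{h,1}$ and reset $z$ to zero. Then, for $l=1,\dots,q-1$, add $n^{-2}S(y_{h,l})$ to $y_{h,l+1}$ for every $h$ with $q_h>l$, and multiply these components simultaneously by $n^2$. The total length is at most $2\sqrt k(q-1)\log n+C$.

For a good point, the numbers $w_l=\sum_{i\ge l}a_{h,i}n^{l-1-i}$ lie in $[0,1/2]$ and satisfy $nw_l=a_{h,l}+w_{l+1}$. Hence $S(w_l)=w_{l+1}$, and $y_{h,l}=w_l$ by induction. In particular, $y=\varphi_j(p)+O(1/n)$.

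Now write $\hat p=\psi(y)$ into the first $2m+1$ components, write $\iota(y)$ into $u$, and subtract $\varphi(\hat p,u)$ from $y$. These maps are cheap, and for a good point they give
$$
\hat p=p+O(1/n),\qquad u=j,\qquad y=O(1/n).
$$
Finally, divide $u$ by $n$, with length at most $\log n+C$. If $\chi=0$, the register $u$ is not needed here: we subtract $\varphi_1(\hat p)$ from $y$ and omit the division.

The error is $O(1/n)$ at good points. At all other points the state is uniformly bounded after each step, because $S$ is bounded. Therefore $\mathcal R\le Cn^{-2}$. $\square$

Let $\underline\Lambda_k$ and $\overline\Lambda_k$ be the lower and upper limits of $V_k(\lambda)/(\lambda\log^2(1/\lambda))$ as $\lambda\to0$.

**Theorem 3.6.** *Under Assumptions 1(R) and 2, for every $k<m$,*
$$
\frac{(m-k)^2}{4kT}\le\underline\Lambda_k\le\overline\Lambda_k\le\frac{9k}{4T_E}+\frac{\big(\sqrt k(\lceil m/k\rceil-1)+\chi/2\big)^2}{T_D}. \tag{3.4}
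$$
*If $k\le m/2$, the right-hand side is at most $\big(\frac9{4T_E}+\frac{25}{4T_D}\big)\frac{(m-k)^2}k$.*

*Proof.* The upper bound follows from Proposition 3.5 with $n\sim\lambda^{-1/2}$, together with (2.3).

For the lower bound, every ball of radius $r$ has $\mu$-measure at most $Cr^m$. Hence the density of $e^sX+G$ is at most $Ce^{-ms}$, and $H(X,s)\ge ms-C$. By Proposition 3.1, a control with $J_\lambda(\theta)\le V_k(\lambda)+4\lambda$ satisfies $\mathcal R(\theta)\le\varepsilon^2$, where
$$
\varepsilon^2=C\lambda\log^2(1/\lambda),\qquad\log(1/\varepsilon)=\big(\tfrac12+o(1)\big)\log(1/\lambda). \tag{3.5}
$$
Then (3.2) and the Cauchy–Schwarz inequality give $\sqrt{kT}\,\|\theta\|_{L^2}\ge(m-k)\log(1/\varepsilon)-C$, as required.

If $k\le m/2$, then $\sqrt k\le(m-k)/\sqrt k$ and $\lceil m/k\rceil-1\le2(m-k)/k$. This gives the last claim. $\square$

### 3.4 The sharp cost of decoding

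For $k=1$, the bound (3.2) requires a length $(m-1)\log(1/\varepsilon)$, while our decoder uses twice as much. We now show that the factor $2$ is necessary. The reason is that a decoder of length $L$ can stretch the latent line by $e^L$, but it can fold only a length of about $e^{L/2}$ into a bounded region.

Below, piecewise linear functions are continuous and have finitely many pieces. For such a function $u$ on $[0,1]$, extended by constants to $\mathbb R$, let $[u]$ be the sum of the absolute values of the jumps of $u'$. This is a seminorm, with $[1]=0$ and $[\mathrm{Id}]=2$. The first item of the next lemma is known in similar forms [21, 23].

**Lemma 3.7.**

1. *In case (R), $[\sigma\circ u]\le[u]$.*
2. *Let $u$ be piecewise linear on an interval $I$, and let $v$ be the total variation of $u'$ in the interior of $I$. Then, for every $R>0$,*
$$
\int_{I\cap\{|u|<R\}}|u'|\le2R+\sqrt{3R|I|v}.
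$$

*Proof.* 1. Since $\sigma\circ u=\alpha u+(1-\alpha)u_+$, it suffices to treat $u_+$. Subdivide so that $u$ has constant sign in the interior of each piece. The slopes form a finite sequence that begins and ends with $0$, and $[u]$ is its variation.

Passing to $u_+$ replaces by $0$ the block of slopes belonging to each component of $\{u<0\}$. Each such block contains a nonpositive term and a nonnegative term. So a zero can be inserted in it without changing the variation, and deleting its other terms does not increase the variation.

2. If $u$ is monotone, the integral is at most $2R$. Otherwise $u'$ changes sign, so $|u'|\le v$. Let $\bar u$ be the truncation of $u$ at the levels $\pm R$. Integration by parts gives
$$
\int_{I\cap\{|u|<R\}}|u'|^2=\int_I\bar u'u'\le2Rv+Rv,
$$
and the Cauchy–Schwarz inequality concludes the proof. $\square$

Define the optimal decoding cost
$$
\mathcal D(\varepsilon):=\inf\big\{\|\theta\|_{L^1(I_D)}:\ \mathcal R(\theta)\le\varepsilon^2\big\}.
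$$
No restriction is placed on the control before $I_D$.

**Theorem 3.8 (Sharp decoding cost).** *Let Assumptions 1(R) and 2 hold, with $k=1$ and $m\ge2$. Then*
$$
2(m-1)\log\frac1\varepsilon-2\log\log\frac1\varepsilon-C\ \le\ \mathcal D(\varepsilon)\ \le\ \big(2(m-1)+\chi\big)\log\frac1\varepsilon+C, \tag{3.6}
$$
*and*
$$
\frac{(m-1)^2}{T_D}\le\underline\Lambda_1\le\overline\Lambda_1\le\frac{(m-1+\chi/2)^2}{T_D}+\frac9{4T_E}. \tag{3.7}
$$

*Proof.* The upper bounds are contained in Proposition 3.5 and Theorem 3.6. For the lower bounds, let $\mathcal R(\theta)\le\varepsilon^2$ and $L=\|\theta\|_{L^1(I_D)}$. Fix $R$ with $M\subset B_{R-1}(0)$.

*Reduction to a polygonal curve.* By Markov's inequality, the set $\mathcal A=\{x\in M:|\Psi^\theta(x)-x|\le2\varepsilon\}$ has measure at least $3/4$. At the beginning of $I_D$ the state has the form $ze_1$. Since $|\dot x|\le|\theta|\sqrt{1+|x|^2}$, Gronwall's Lemma applied backwards in time shows that the points of $\mathcal A$ have codes $|z|\le z_0:=Ce^L$.

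Partition $I_D$, and let $\theta_j=(W_j,b_j)$ be the integral of $\theta$ over the $j$-th subinterval, so that $\sum_j|\theta_j|\le L$. As the mesh tends to zero, the composition of the Euler steps $x\mapsto x+\sigma(W_jx+b_j)$ converges locally uniformly to the decoder. Let $\Gamma(z)$ be the image of $ze_1$ under this composition. The curve $\Gamma$ is piecewise linear. For a fine partition, every point of $\mathcal A$ is within $3\varepsilon$ of $\Gamma([-z_0,z_0])$.

*Variation of the slopes.* For a piecewise linear $g:[0,1]\to\mathbb R^d$, put $[g]^2=\sum_i[g_i]^2$. Consider a step
$$
g\mapsto g+\sigma(W_jg+b_j\zeta),
$$
where the scalar function $\zeta$ is either $1$ or $\mathrm{Id}$. By Lemma 3.7, this step increases $[g]$ by at most
$$
|W_j|\,[g]+2|b_j|\le|\theta_j|\sqrt{[g]^2+4}.
$$
Thus $\sqrt{[g]^2+4}$ grows at most by the factor $1+|\theta_j|$. If initially $[g]\le2$, then after all the steps $[g]\le3e^L$.

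With $\zeta=1$ this applies to $\Gamma|_{[0,1]}$. By homogeneity of $\sigma$, it also applies with $\zeta=\mathrm{Id}$ to $g(w)=w\,\Gamma(1/w)$, which starts from the constant $e_1$.

If $\Gamma_i(z)=az+a'$ on a piece, then $g_i(w)=a+a'w$ on the corresponding piece. By continuity, the jump of $\Gamma_i'$ at a point $z>1$ is, in absolute value, $1/z$ times the jump of $g_i'$ at $1/z$. Hence the variation of $\Gamma_i'$ inside $[2^l,2^{l+1}]$ is at most $3e^L2^{-l}$ for every $l\ge0$. Negative values of $z$ are treated in the same way.

*Length of the curve.* The interval $[-z_0,z_0]$ is covered by $[-1,0]$, $[0,1]$ and $O(1+L)$ dyadic intervals. On each of them, Lemma 3.7 applies to every component of $\Gamma$ with $|I|v\le3e^L$. So the part of $\Gamma|_{[-z_0,z_0]}$ inside $B_R(0)$ has length at most $C(1+L)e^{L/2}$.

On the other hand, a maximal $8\varepsilon$-separated subset of $\mathcal A$ has at least $c\varepsilon^{-m}\ge2$ points. The open balls of radius $4\varepsilon$ around them are disjoint and contained in $B_R(0)$. The curve comes within $3\varepsilon$ of every center, so it has length at least $\varepsilon$ in each ball. Therefore
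$$
c\,\varepsilon^{1-m}\le C(1+L)e^{L/2}.
$$
Taking logarithms proves the lower bound in (3.6). The lower bound in (3.7) then follows from (3.5) and from $\|\theta\|_{L^2(I_D)}^2\ge L^2/T_D$. $\square$

For example, if $m=13$, $\chi=0$ and $T_E=T_D=1$, then (3.7) confines the coefficient to $[144,\,146.25]$, whatever the geometry of $M$ and the ambient dimension $d\ge54$.

### 3.5 Finite particles approximation

Let $\mu^N$ be an empirical measure supported in $M$, and let $J_\lambda^N$ be the functional (1.1) with $\mu^N$ in place of $\mu$. The next result assumes neither convexity nor the existence of a minimizer.

**Corollary 3.9.** *Under Assumptions 1 and 2, there is $a>0$ with the following property. Suppose that $W_1(\mu^N,\mu)\le\lambda^a$ and $J^N_\lambda(\theta_\lambda)\le\inf J_\lambda^N+\lambda$. Then, for small $\lambda$,*
$$
\mathcal R(\theta_\lambda)\le J_\lambda(\theta_\lambda)\le V_k(\lambda)+4\lambda. \tag{3.8}
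$$
*If moreover (R) holds, $k=1$, $m\ge3$ and $T_D\le T_E$, then for small $\lambda$*
$$
m=\left\lceil\frac{\sqrt{T_D}\,\|\theta_\lambda\|_{L^2(I_D)}}{\log(1/\lambda)}+\frac1{20}\right\rceil,
\qquad
\frac{\|\theta_\lambda\|^2_{L^2(I_E\cup I_B)}}{\|\theta_\lambda\|^2_{L^2(I_D)}}\le\frac{m+3/2}{(m-1)^2}+o(1). \tag{3.9}
$$

*Proof.* By Proposition 3.1, there is $A$ such that $V_k(\lambda)+3\lambda\le A^2\lambda\log^2(1/\lambda)$. On the ball $\|\theta\|_{L^2}\le A\log(1/\lambda)$, the function $x\mapsto|\Psi^\theta(x)-x|^2$ is Lipschitz on $M$ with constant $\lambda^{-C_2}$, by (2.2). With $a=C_2+1$, Kantorovich duality gives $|J_\lambda^N-J_\lambda|\le\lambda$ on this ball.

Any control with $J_\lambda\le V_k(\lambda)+\lambda$ lies in the ball, so $\inf J_\lambda^N\le V_k(\lambda)+2\lambda$. It follows that $J_\lambda^N(\theta_\lambda)\le V_k(\lambda)+3\lambda$. Hence $\theta_\lambda$ lies in the ball too, and (3.8) holds.

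Under the additional hypotheses, (3.5)–(3.8) yield
$$
(m-1)^2-o(1)\le\frac{T_D\|\theta_\lambda\|^2_{L^2(I_D)}}{\log^2(1/\lambda)}\le\frac{T_D\|\theta_\lambda\|^2_{L^2(0,T)}}{\log^2(1/\lambda)}\le\Big(m-\frac12\Big)^2+\frac94+o(1).
$$
For $m\ge3$ we have $(m-\frac12)^2+\frac94<(m-\frac1{20})^2$, which gives the formula for $m$. Subtracting the lower bound from the upper bound gives the estimate of the ratio. $\square$

For independent samples, $\mathbb E\,W_1(\mu^N,\mu)\le CN^{-1/d}$ [11]. A number of samples polynomial in $1/\lambda$ therefore suffices, with probability tending to one.

## 4 Comparison with Previous Results

**Autoencoders and regularization.** Batson et al. [3] and Kvalheim and Sontag [18, 19] identify topological obstructions to exact or uniform reconstruction. Theorem 3.2 determines the cost of circumventing every such obstruction in mean square. The generalization bound of [8, Theorem 3.10] needs a region of uniform strong convexity, whereas (3.8) holds for all near-minimizers.

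Jacot [17] relates weight decay to a nonlinear notion of rank. For residual networks, Boix-Adsera [4] obtains costs of order $\lambda\log^2(1/\lambda)$, with a coefficient between two such ranks. There the function is fixed, and the logarithm comes from penalizing the input and output layers more heavily than the residual ones. Here all layers are penalized equally, and the logarithm is forced by the bottleneck.

**Cost of flows.** Constructions by shears and compressions appear in [22], and the minimal cost of a flow is studied as a distance in [6, 9]. Obtaining a large shear by conjugation with a dilation is the classical mechanism of exponential distortion in solvable groups [13]. Digit extraction by networks goes back to [2], and the Fourier argument in the Appendix to Barron [1].

Control of the second-order variation through ReLU layers is due to [20, 21]; see also [23]. Theorem 3.8 turns it into a length bound along the whole latent line and matches that bound by a construction. To the best of our knowledge, the constant $2(m-1)$ is new.

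**Entropy.** Goldfeld et al. [12] use Gaussian-smoothed entropies to follow information through a network. Wu and Verdú [24] relate information dimension to the threshold for analog compression with Lipschitz decoders. Inequalities (3.1) and (3.2) bound the cost of operating below this threshold, and we are not aware of earlier versions of them.

**Limits.** Our results concern near-minimizers, and do not show that a training algorithm reaches them. In particular, they do not explain the sparse latent codes that [8] obtains from zero initialization. The dominance of the decoder is proved for a scalar bottleneck and large $m$, which is not the setting of the experiments in [8].

The upper bounds use Assumption 1. The lower bound in Theorem 3.2(2) holds for every activation with a bounded Lipschitz derivative, including those used in [8]. Theorem 3.4 holds for every Lipschitz activation, after multiplying $W$ by its Lipschitz constant. The exact coefficient in (3.4) remains open, as does the exact contribution of the encoder and of the topology in (3.7).

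## A Appendix

**Proof of Lemma 1.1.** Let $\gamma$ be the standard Gaussian density, so that $Y_t$ has density $p_t(y)=\mathbb E\gamma(y-U_t)$. The hypotheses give
$$
|\log p_t(y)|\le C(1+|y|^2),\qquad|\partial_tp_t(y)|\le Cg(t)e^{-|y|^2/4}.
$$
We may therefore differentiate under the integral sign and integrate by parts:
$$
\frac d{dt}\mathrm{Ent}(Y_t)=\int\mathbb E\langle\dot U_t,\nabla\gamma(y-U_t)\rangle\log p_t(y)\,dy=-\mathbb E\langle\dot U_t,\nabla\log p_t(Y_t)\rangle .
$$
Since $\nabla p_t(y)=\mathbb E[(U_t-y)\gamma(y-U_t)]$, we have
$$
-\nabla\log p_t(Y_t)=Y_t-\mathbb E[U_t|Y_t]=G+\Delta_t .
$$
Finally, $\mathbb E\langle\dot U_t,G\rangle=0$ by independence. $\square$

**Proof of Proposition 2.1.** Let the sets involved lie in $B_R(0)$. Components that are not mentioned are kept at rest. Each construction has a bounded number of steps, and $\tau$ denotes the time allotted to one of them.

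*Item 1.* With $W=0$ and $b_i=\sigma^{-1}(v_i/\tau)$, the flow is the translation by $v$. For a linear shear, let $w$ be orthogonal to $e_i$ and use $\dot x_i=\sigma(w\cdot x/\tau+\beta)$, with $\beta$ so large that the argument is at least $1$. This adds $w\cdot x+\beta\tau$ to $x_i$, and a translation removes the constant. Linear shears generate $SL(d,\mathbb R)$.

*Item 2.* For an expansion, the selected components satisfy $|x_i|\le R/K$, and we put $w=(\log K)/\tau$ and $x_*=-R/K$. For a contraction, we put $w=-(\log K)/\tau$ and $x_*=R$. In both cases $w(x_i-x_*)\ge0$ initially. Under
$$
\dot x_i=\sigma\big(w(x_i-x_*-t)+1\big),
$$
the quantity $x_i-x_*-t$ is multiplied by $e^{wt}$. A bounded translation completes the map, and $|\theta|\le C_\tau(1+\log K)$.

In case (R), translate by $-x_*$, use $\dot x_i=\sigma(wx_i)=wx_i$, and translate by $K^{\pm1}x_*$. The middle step has length exactly $\sqrt j\log K$.

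*A general class of shears.* For $\Lambda\ge1$ put $\rho_\Lambda(u)=\int(u-v/\Lambda)_+\,d\kappa(v)$. Then
$$
\frac{\sigma(\Lambda u)}\Lambda=\alpha u+(1-\alpha)\rho_\Lambda(u),\qquad|\rho_\Lambda(u)-u_+|\le\frac1\Lambda,
$$
and $\rho_\Lambda(u)=u_+$ for $|u|\ge1/\Lambda$. Consider the function
$$
f(x)=\int\rho_\Lambda(\omega\cdot x-\beta)\,d\nu(\omega,\beta,\Lambda), \tag{A.1}
$$
where $\nu$ is a signed measure on the set of triples with $|\omega|=1$, $\omega\perp e_i$, $|\beta|\le C$ and $\Lambda\ge1$. We claim that the shear by $f$ is realized by a control of bounded norm, provided that
$$
\int\Lambda\,d|\nu|\le C_\tau,\qquad\int\Lambda^{-1}d|\nu|\le(1-\alpha)\tau. \tag{A.2}
$$

Suppose first that $\nu\ge0$. Choose a measurable map $t\mapsto(\omega,\beta,\Lambda)$ that pushes the Lebesgue measure on a subinterval of $[0,\tau]$ forward to $\nu/((1-\alpha)\Lambda)$. On this subinterval, use $\dot x_i=\sigma(\Lambda(\omega\cdot x-\beta))$. Since $\omega\perp e_i$, this adds to $x_i$ exactly $f(x)$ plus an affine function with bounded coefficients, which we remove by item 1. The squared norm of the control is at most $C\int\Lambda\,d\nu+C_\tau$.

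To subtract $f$ instead, let $O\in SL(d,\mathbb R)$ change the signs of $x_i$ and of one other component. Apply $O$, then the shear by $f\circ O$, and then $O$ again. The claim for signed $\nu$ follows from the Jordan decomposition.

*Item 3.* After a cut-off, Fourier inversion gives
$$
f(x)=\int_{e_i^\perp}\cos(\xi\cdot x+\vartheta(\xi))\,a(\xi)\,d\xi,
$$
with $a$ rapidly decreasing. Let $g(u)=\cos(|\xi|u+\vartheta(\xi))$. On $[-R-1,R+1]$, Taylor's formula expresses $g$ as an affine function with coefficients $O(1+|\xi|)$, plus $\int_{-R-1}^{R+1}(u-\beta)_+g''(\beta)\,d\beta$. Replacing $u$ by $u-v/\Lambda$ and integrating against $\kappa$, we find for $|u|\le R$ that
$$
\Big(\int\cos\frac{|\xi|v}\Lambda\,d\kappa(v)\Big)g(u)=\text{affine}+\int_{-R-1}^{R+1}\rho_\Lambda(u-\beta)\,g''(\beta)\,d\beta .
$$
Choose $\Lambda=\Lambda_0(1+|\xi|)$ with $\Lambda_0\ge1$, so that the factor on the left is at least $\cos1>1/2$. Put $u=\xi\cdot x/|\xi|$ and integrate in $\xi$. Up to an affine function, $f$ then has the form (A.1). Condition (A.2) holds for large $\Lambda_0$, because $|g''|\le|\xi|^2$ and $a$ decreases rapidly.

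*Item 4.* In case (R) we have $\rho_\Lambda(u)=u_+$ for every $\Lambda$, so it suffices to take for $\Lambda$ a large constant.

*Item 5.* Put $\tilde f(x)=\sum_lc_l\rho_K(\omega_l\cdot x-\beta_l)$. It has the stated properties. The function $K^{-2}\tilde f$ has the form (A.1), with $\int\Lambda\,d|\nu|\le1$ and $\int\Lambda^{-1}d|\nu|\le K^{-2}$. Hence (A.2) holds for large $n$. $\square$
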